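# A Short Analysis of Fault-Tolerant Private Stream Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Binary Protocol of Chan, Shi and Song lets an untrusted aggregator estimate the sum of $n$ private bits even when some users fail to report. We give a short, self-contained proof of their privacy and error theorem. The setting is theirs: a trusted setup, semi-honest users compromised independently at random, and the encryption scheme of Shi *et al.*, whose underlying assumption is Decisional Diffie–Hellman (DDH) in the random oracle model.

The privacy proof moves a changed bit into the noise of one uncompromised user per block. It needs no security theorem for the encryption scheme, no privacy theorem for a single block, and no composition theorem. The error bound, for failures that do not depend on the noise, has explicit constants and covers every confidence level.

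## 1 Introduction

Suppose that a utility company wants to know, every hour, how many households are running an air conditioner. The households do not trust the company with their readings, and in any given hour a few meters are offline. The *Binary Protocol* of Chan, Shi and Song [3] is designed for this situation. It groups the users into dyadic blocks and runs the encrypted aggregation scheme of Shi *et al.* [10] in each block. The aggregator then adds up noisy totals from blocks in which nobody has failed.

The main result of [3], its Theorem 2, says the following. If each user is uncompromised independently with probability $\gamma$, the protocol is computationally $(\epsilon,\delta)$-differentially private. If $\kappa$ users fail, then with probability at least $1-\eta$ the error is

$$
O\!\left(\frac{(\log n)^{1.5}}{\epsilon}\sqrt{\frac{\kappa+1}{\gamma}}\sqrt{\Big(\log\log n+\log\frac1\delta\Big)\log\frac1\eta}\right), \tag{1}
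$$

provided that

$$
\frac{(\kappa+1)\log_2 n}{\gamma}\,\ln\frac{\log_2 n}{\delta}\;\ge\;\exp\Big(\frac{\epsilon}{\log_2 n}\Big)\ln\frac2\eta. \tag{2}
$$

The known route to the privacy claim has three layers. First, the encryption scheme is shown to be *aggregator oblivious*, meaning that it reveals only the sum of its plaintexts. Second, this is converted into computational differential privacy for one block. Third, the guarantees of the blocks are composed. The second layer takes work: Valovich and Aldà [11] point out that the reduction is not given in [3, 10], and they supply one.

**Summary of contributions.** We prove the theorem directly from DDH in the random oracle model, with the same keys, noise and messages as in [3]. One reduction replaces all three layers (see Table 1). The adversary may see polynomially many rounds, and the protected quantity is one user's bit in one round. We also prove an error bound that holds without condition (2) and gives (1) when that condition holds. The proof invokes no result from the literature.

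**Techniques.** Aggregator obliviousness compares any two plaintext vectors with the same sum. We only need to move one unit between two users: the user whose bit changes, and an uncompromised user who happens to add noise. Such a move is indistinguishable from re-randomizing their two keys, and it can be made in all blocks at once.

| Task | Route through [3, 10, 11] | This paper |
|---|---|---|
| Secrecy of ciphertexts | Security theorem, by hybrids over the users | Re-randomize one pair of keys per block |
| From secrecy to privacy | A further reduction, using a biased coin | Not needed |
| From blocks to the tree | Compose computational guarantees | Shift one noise vector |
| Covering the survivors | Cut into intervals and decompose each | At most $\kappa+1$ maximal blocks per rank |
| Tail bound | Requires condition (2) | One formula for all $\eta$ |

**Table 1.** The two proofs compared. The entries for [3] follow its conference version. That version defers details to a technical report, against which we have not made a line-by-line comparison.

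### 1.1 Related Work

The protocol and the theorem are due to Chan *et al.* [3]. The encryption scheme and the diluted noise come from Shi *et al.* [10]. So do two ideas that we keep: some uncompromised user is likely to add noise, and the total noise can be bounded through its moment generating function.

The closest treatment of privacy is that of Valovich and Aldà [11]. Their reduction applies to arbitrary differentially private mechanisms, whereas ours exploits the particular noise used here. Grining, Klonowski and Syga [6] analyze the expected error of the Binary Protocol under random failures and show that it can be large at practical sizes.

Our other ingredients are also familiar. Shifting the noise is the standard proof for the Laplace mechanism [4], developed into a coupling method in [1]. The pseudorandom function is that of Naor, Pinkas and Reingold [9]. Placing one challenge key in two users' keys with opposite signs is a standard step in security proofs for aggregation; see [5, 10, 11] for proofs in this area. The cover is the complete subtree cover of Naor, Naor and Lotspiech [8]. Lemma 1 is a discrete, diluted counterpart of the Laplace tail bounds in [2, 7]. The simplification comes from choosing the second user to be one who adds noise, so that a single two-user step suffices.

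## 2 Problem Definition and Assumptions

There are $n$ users and $T$ rounds, both at most polynomial in a security parameter $\lambda$. User $j$ holds a bit $x_{j,t}$ in round $t$, and $\mathbf x$ denotes the array of all bits. Users send messages only to the aggregator.

**Failure tolerance.** In each round an arbitrary set of users, fixed independently of the protocol's randomness, sends nothing. If $S$ is the set of remaining users in round $t$, the aggregator wants to estimate $\sum_{j\in S}x_{j,t}$.

### 2.1 Assumptions and Privacy Definitions

**Compromise.** All users follow the protocol. Each is uncompromised with probability $\gamma\in(0,1]$, independently of the other users and of the protocol's randomness. The adversary's *view* consists of the public parameters, the aggregator's keys, all messages, and the identities, inputs, keys and randomness of the compromised users.

**Key distribution and cryptography.** A trusted dealer distributes keys once. We work in a group $\mathbb G=\langle g\rangle$ of prime order $p>\max\{2^\lambda,3n\}$, with a random oracle $H$ taking values in $\mathbb G$. The DDH assumption says that, for uniform $v,u\in\mathbb Z_p$ and $z\in\mathbb G$, efficient algorithms have negligible advantage in distinguishing $(g^v,g^u,g^{vu})$ from $(g^v,g^u,z)$. Reductions may run the users' sampling algorithms. They receive the input arrays as advice, which has constant size when $n$ and $T$ are fixed.

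**Definition 1 (after [3]).** *A protocol is computationally $(\epsilon,\delta)$-differentially private if for every efficient $\mathcal A$ there is a negligible function $\nu$ with the following property. Whenever $\mathbf x$ and $\mathbf y$ differ in a single bit, belonging to user $i$, and $b\in\{0,1\}$,*

$$
\Pr[\mathcal A(\text{view on }\mathbf x)=b]\le e^\epsilon\Pr[\mathcal A(\text{view on }\mathbf y)=b]+\delta+\nu(\lambda),
$$

*where both probabilities are conditioned on $i$ being uncompromised.*

The definition in [3] is written for one round and chooses $\nu$ before $\mathcal A$. Theorem 1 covers that form too.

## 3 Preliminaries

### 3.1 Tool: Geometric Noise

For $a>0$, the distribution $\mathsf{Geom}(e^a)$ gives each integer $k$ probability proportional to $e^{-a|k|}$. In particular, the probabilities of adjacent integers are within a factor $e^a$ of each other. To sample the diluted distribution $\mathsf{Geom}^\beta(e^a)$, toss a coin that shows heads with probability $\beta$. Return a fresh sample of $\mathsf{Geom}(e^a)$ on heads, and $0$ on tails.

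**Lemma 1.** *Let $\mu,L>0$, and let $Z$ be a finite sum of independent variables $r_j\sim\mathsf{Geom}^{\beta_j}(e^a)$ with $\sum_j\beta_j\le\mu$. Then*

$$
\Pr\Big[\,|Z|\ge\tfrac2a\sqrt{L(\mu+L)}\,\Big]\le 2e^{-L}.
$$

*Proof.* For $0\le\theta<1$, summing two geometric series gives

$$
\sum_{k\in\mathbb Z}e^{-a|k|+\theta ak}=\frac{\sinh a}{\cosh a-\cosh\theta a}.
$$

Comparing power series term by term gives $\cosh\theta a-1\le\theta^2(\cosh a-1)$. Hence $G\sim\mathsf{Geom}(e^a)$ satisfies

$$
\mathbb E\,e^{\theta aG}=\frac{\cosh a-1}{\cosh a-\cosh\theta a}\le\frac1{1-\theta^2}.
$$

Take $\theta=\sqrt{L/(\mu+L)}$, so that the right side equals $1+L/\mu$. Then $\mathbb E\,e^{\theta aZ}\le\prod_j(1+\beta_jL/\mu)\le e^L$. Markov's inequality gives $\Pr[\theta aZ\ge 2L]\le e^{-L}$, and $Z$ is symmetric. ∎

### 3.2 Tool: Pseudorandom Masks

The next fact is standard [9]. We include its proof for completeness.

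**Lemma 2.** *Let $u_1,\dots,u_m\in\mathbb Z_p$ be independent and uniform, with $m$ polynomial in $\lambda$. Under DDH, efficient algorithms with access to $H$ have negligible advantage in distinguishing the table $\big(H(t)^{u_k}\big)_{k\in[m],\,t\in[T]}$ from a uniform table. If $T=1$, every algorithm has advantage at most $1/p$.*

*Proof.* Replace the entries by uniform elements one at a time. To simulate the step at entry $(k,t)$ from a DDH challenge $(g^v,g^u,z)$, set $H(t)=g^v$, let $u_k$ be the unknown $u$, and put $z$ in that entry. Choose the other keys, and the discrete logarithms of the other values of $H$, uniformly. Every other entry not yet replaced can be computed, because one of its two exponents is known. The total advantage is therefore at most $mT$ times a DDH advantage.

If $T=1$, the table is exactly uniform given $H$, unless $H(1)$ is the identity. ∎

## 4 Binary Protocol: A Direct Analysis

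### 4.1 Intuition

**Passing the bit to a helper.** Suppose that Alice's bit is $1$, and that Bob is an uncompromised member of her block who adds geometric noise $r$. Their masks are known to the adversary only through their product. It therefore cannot tell this situation from one in which Alice's bit is $0$ and Bob's noise is $r+1$. The values $r$ and $r+1$ are almost equally likely, so Alice's bit is protected.

**Counting the noise.** A failure splits off at most one usable block of each size. Each block contains few noise samples in expectation, however large it is, and Lemma 1 depends only on the total expected number.

### 4.2 Background: The Construction

We recall the protocol of [3], with the encryption of [10] written out. A *dyadic interval of rank $k\ge0$* is a set $\{2^k(l-1)+1,\dots,2^kl\}$ with $l\ge1$. Its *parent* is the dyadic interval of rank $k+1$ containing it. A *block* is a dyadic interval contained in $[n]$. Put

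$$
K=\lfloor\log_2n\rfloor+1,\qquad \beta_B=\min\Big\{1,\ \frac{\ln(K/\delta)}{\gamma|B|}\Big\}.
$$

Blocks have $K$ possible ranks, so each user belongs to at most $K$ blocks.

**Setup phase.** For each block $B$, every user $j\in B$ receives an independent uniform key $s_{j,B}\in\mathbb Z_p$. The aggregator receives $\mathsf{cap}_B=-\sum_{j\in B}s_{j,B}$.

**User algorithm.** In round $t$, for each block $B\ni j$, user $j$ draws a fresh $r_{j,B,t}\sim\mathsf{Geom}^{\beta_B}(e^{\epsilon/K})$ and sends

$$
c_{j,B,t}=g^{\,x_{j,t}+r_{j,B,t}}\,H(t)^{s_{j,B}}.
$$

**Aggregator algorithm.** Let $\mathcal B$ be the family of maximal blocks contained in $S$. Blocks are nested or disjoint, and singletons are blocks, so $\mathcal B$ partitions $S$. The aggregator computes

$$
\prod_{B\in\mathcal B}\Big(H(t)^{\mathsf{cap}_B}\prod_{j\in B}c_{j,B,t}\Big)=g^{\,\sum_{j\in S}x_{j,t}+Z},
\qquad Z=\sum_{B\in\mathcal B}\sum_{j\in B}r_{j,B,t}.
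$$

To handle wrap-around modulo $p$, we fix the following decoding rule. The aggregator searches $[-n,2n]$ for the exponent and outputs the nearest point of $[0,n]$, or $0$ if the search fails. Its error is then always at most $|Z|$. Indeed, if $|Z|\le n$, the search finds the true exponent because $p>3n$. Otherwise the error is at most $n<|Z|$.

### 4.3 Theoretic Guarantees

**Theorem 1.** *Let $\epsilon>0$ and $0<\delta<1$. In the model of Section 2, the Binary Protocol has the following properties.*

**(a)** *Under DDH in the random oracle model, it is computationally $(\epsilon,\delta)$-differentially private. For $T=1$, one may take $\nu=2/p$ for all adversaries.*

**(b)** *Fix a round in which $\kappa$ users fail, and let $0<\eta<1$. With probability at least $1-\eta$, the error is at most*

$$
\frac{2K}{\epsilon}\sqrt{L(\mu+L)},\qquad\text{where}\quad L=\ln\frac2\eta,\quad\mu=\frac{(\kappa+1)K}{\gamma}\ln\frac K\delta.
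$$

This contains Theorem 2 of [3]. Since $K\ge\log_2n$, condition (2) implies $L\le\mu$. The bound in (b) is then at most

$$
\frac{2\sqrt2\,K^{1.5}}{\epsilon}\sqrt{\frac{\kappa+1}{\gamma}}\sqrt{\ln\frac K\delta\,\ln\frac2\eta},
$$

which is (1). The distinction between $\ln(2/\eta)$ and $\log(1/\eta)$ matters only as $\eta\to1$, and Section 5 deals with that case.

*Proof of (a).* Let $\mathbf x$ and $\mathbf y$ differ only at user $i$ in round $\tau$, and put $d=x_{i,\tau}-y_{i,\tau}\in\{-1,1\}$. Fix $\mathcal A$ and $b$, and condition on $i$ being uncompromised. Failures only delete messages from the view, so we may assume that there are none.

Call $j\in B$ a *helper* for $B$ if $j$ is uncompromised and its coin for $B$ in round $\tau$ shows heads. Let $\mathsf{Good}$ be the event that every block $B\ni i$ has a helper. On this event let $j_B$ be the first helper for $B$; it may be $i$ itself. Consider the probability that $\mathsf{Good}$ occurs and $\mathcal A$ outputs $b$ in three experiments:

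- $P_{\mathbf x}$: the protocol runs on $\mathbf x$.
- $P_{\mathbf y}$: the protocol runs on $\mathbf y$.
- $P'$: the protocol runs on $\mathbf y$, but $d$ is added to the noise $r_{j_B,B,\tau}$ for every $B\ni i$.

*Step 1: $\Pr[\neg\mathsf{Good}]\le\delta$.* Let $B\ni i$. If $\beta_B=1$, then $i$ is a helper. Otherwise the members of $B$ are helpers independently, each with probability at least $\gamma\beta_B$. The probability of having none is at most $e^{-\gamma\beta_B|B|}=\delta/K$. Sum over the at most $K$ blocks containing $i$.

*Step 2: $P'\le e^\epsilon P_{\mathbf y}$.* Fix a compromised set and coins for which $\mathsf{Good}$ holds. This determines the users $j_B$. Fix all remaining randomness except the noises $r_{j_B,B,\tau}$ for $B\ni i$. These are at most $K$ independent samples of $\mathsf{Geom}(e^{\epsilon/K})$, and they now determine the output of $\mathcal A$. Adding $d$ to each of them multiplies the probability of any vector of values by at most $(e^{\epsilon/K})^K=e^\epsilon$.

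*Step 3: $|P_{\mathbf x}-P'|$ is negligible.* Given a table $w=(w_{B,t})_{B\ni i,\,t\in[T]}$ of group elements, define an efficient test $\mathcal D(w)$ as follows.

> Simulate the setup, the compromises and the protocol on $\mathbf x$, and reject unless $\mathsf{Good}$ holds. For every $B\ni i$ and every $t$, multiply $c_{i,B,t}$ by $w_{B,t}$ and then divide $c_{j_B,B,t}$ by $w_{B,t}$. Accept if $\mathcal A$ outputs $b$ on the resulting view.

First let $W_{B,t}=H(t)^{u_B}$, with independent uniform $u_B$. Using $W$ amounts to adding $u_B$ to $s_{i,B}$ and subtracting it from $s_{j_B,B}$. Given all the other randomness, the users' keys are still independent and uniform. The capabilities and the compromised users' keys are unchanged. So $\mathcal D(W)$ accepts with probability exactly $P_{\mathbf x}$.

Next obtain $W'$ from $W$ by multiplying column $\tau$ by $g^{-d}$. Using $W'$ has the same effect on the keys. In round $\tau$ it also subtracts $d$ from each plaintext of $i$, turning $x_{i,\tau}$ into $y_{i,\tau}$, and adds $d$ to the noise of each $j_B$. No compromised user's data is affected. So $\mathcal D(W')$ accepts with probability exactly $P'$. Both descriptions remain valid when $j_B=i$, where the two changes cancel.

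By Lemma 2, $W$ is indistinguishable from a uniform table. So is $W'$, since multiplying a column by a constant preserves the uniform distribution. Hence $|P_{\mathbf x}-P'|\le\nu$ for a negligible $\nu$, and $\nu=2/p$ suffices when $T=1$.

The three steps give

$$
\Pr[\mathcal A(\text{view on }\mathbf x)=b]\;\le\;P_{\mathbf x}+\delta\;\le\;P'+\delta+\nu\;\le\;e^\epsilon P_{\mathbf y}+\delta+\nu.
$$

Finally, $P_{\mathbf y}\le\Pr[\mathcal A(\text{view on }\mathbf y)=b]$. ∎

*Proof of (b).* Mark the $\kappa$ failed users and the integer $n+1$. By maximality, the parent of a block in $\mathcal B$ is not contained in $S$. Since it is an interval meeting $[n]$, it contains a marked point. A marked point lies in exactly one dyadic interval of rank $k+1$, and at most one half of that interval is contained in $S$. Thus $\mathcal B$ has at most $\kappa+1$ blocks of each rank $k$, and

$$
\sum_{B\in\mathcal B}|B|\,\beta_B\le(\kappa+1)K\cdot\frac{\ln(K/\delta)}{\gamma}=\mu.
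$$

Apply Lemma 1 to $Z$ with $a=\epsilon/K$. ∎

## 5 Discussions

**Scope of the argument.** The reduction knows who is compromised before it chooses the helpers, as the compromise model of [3] permits. We make no claim about adaptive compromise, and we do not reprove aggregator obliviousness. The argument shows that the theorem of [3] can do without it.

**Confidence below one half.** For $\eta\le1/2$ we have $\ln(2/\eta)\le2\ln(1/\eta)$, so Theorem 1 gives (1) as written. For completeness, we check that (1) also holds literally for $\eta>1/2$.

Let $E$ be the bound on $|Z|$ proved above for $\eta=1/2$. Condition (2) gives $\mu\ge\ln2$, so $E=O(K\sqrt\mu/\epsilon)$. The mass function of each noise is symmetric and nonincreasing in $|k|$. The same is true of $Z$, because such laws are mixtures of uniform laws on centered intervals, and two of those convolve to a symmetric trapezoid. Hence, for $0<\sigma\le1$,

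$$
\Pr[|Z|\le\sigma E]\ge\frac{2\lfloor\sigma E\rfloor+1}{2\lfloor E\rfloor+1}\cdot\frac12\ge\frac\sigma6.
$$

Take $\sigma=\min\{1,6(1-\eta)\}$, which is at most $6\sqrt{\ln(1/\eta)}$. Then $|Z|\le\sigma E$ with probability at least $1-\eta$; when $\sigma=1$ this follows from $\Pr[|Z|\le E]\ge1/2$. This is (1).

## 6 Conclusion

We have reproved the privacy and error guarantees of the Binary Protocol in its original model, with DDH in the random oracle model as the only cryptographic assumption. Privacy follows from passing the changed bit to one helper in each block. Accuracy follows from counting maximal blocks by rank and applying Markov's inequality once.
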